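\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}{\bar c}
\newcommand{\Pm}{\widehat{P}}
\allowdisplaybreaks

\begin{document}

\title{Certificates for Long-Run Average Costs:\\ Completeness Beyond Positive Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
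This paper gives locally checkable certificates for bounds on the long-run average cost of countable Markov chains that may be reducible, null recurrent or transient.
The existing completeness theorem requires an irreducible positive recurrent chain and a cost that is integrable in steady state.
We relax the Poisson inequality by a vanishing slack and by finitely many exceptional steps, and we certify both relaxations by drift inequalities.
The resulting rule is sound on all countable chains.
It is complete for lower bounds under three assumptions, and symmetrically for upper bounds.
First, the chain has a clock, which is a Lyapunov function that estimates the elapsed time from the state.
Second, the negative part of the cost satisfies a drift form of uniform integrability.
Third, the sample averages satisfy a condition that holds whenever they converge almost surely and in mean.
These assumptions strictly enlarge the known class.
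Clocks exist for all time-inhomogeneous chains, for all chains that almost surely enter a positive recurrent class, and for the single-server queue at every load.
We also prove that none of the three assumptions can be omitted, for any sound rule that reads the kernel only through its support and finitely many one-step expectations.
\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} stochastic systems are judged by the cost that they incur per step over an unlimited horizon.
On an infinite state space this quantity can rarely be computed, and one verifies bounds on it instead.
A locally checkable certificate proves such a bound through finitely many functions that satisfy one-step inequalities.
A rule for such certificates is \emph{sound} if it proves only valid bounds, and \emph{complete} on a class of models if it proves all bounds that are valid there.

Kordabad, Majumdar, Sathiyanarayana and Soudjani~\cite{KMSS} recently gave a rule that is sound on all countable chains.
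They prove its completeness when the chain is irreducible and positive recurrent and the cost is integrable under the stationary distribution.
We know of no wider completeness theorem for this problem on countable chains.
Their class excludes queues at or above the critical load, time-varying systems, and systems with several long-run regimes.
Outside it their rule can fail badly: for an overloaded queue with costs in $\{0,1\}$, it proves no positive lower bound although $1/3$ is valid (Section~\ref{sec:case}).

We prove two results.
Theorem~\ref{thm:main} gives a rule, the \emph{drift rule}, that is sound on all countable chains and complete under three assumptions, none of which requires irreducibility, recurrence or a stationary distribution.
The assumptions ask for a clock function, a tail condition on the cost, and a form of the strong law of large numbers.
They hold on the class of~\cite{KMSS}.
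For bounded costs they also hold on every chain that almost surely enters a positive recurrent class, and on every time-inhomogeneous chain whose sample averages converge almost surely.
Completeness includes the tight bound, and the bound may depend on the initial state.

Theorem~\ref{thm:limits} shows that each assumption is needed.
If any one of them is dropped, then no sound rule is complete, as long as the rule reads the kernel only through its support and finitely many one-step expectations.
Both the drift rule and the rule of~\cite{KMSS} have this form.
For rules of this form, the problem posed in~\cite[Problem~1]{KMSS} therefore has no solution on the class of all countable chains.

\smallskip
\emph{Our approach.}
A first-passage bias is not available without positive recurrence, so we take the bias from an optimal stopping problem.
An adversary stops the chain so as to minimize the expected accumulated excess cost.
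A strong law does not make the value of this problem finite, because it gives no rate and rare excursions can dominate the expectation.
Our main step shows that the value becomes finite after two changes.
We remove a set of states that is visited only finitely often, and we add to the cost a slack that vanishes at infinity.
The clock is what allows us to express both changes through the state instead of the time.
A second bias then certifies that the slack has zero average, and a supermartingale certifies that the removed set is eventually avoided.

\emph{Related work.}
Drift inequalities are a classical way to bound stationary expectations~\cite{MT,GZ} and solutions of the Poisson equation~\cite{GM,GI}.
On positive recurrent classes we use the first-passage bias of~\cite{DV}, as does~\cite{KMSS}, and we dominate it by an argument of de la Vall\'ee-Poussin type.
On the other states our bias is a Snell envelope~\cite{Snell}.
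On null recurrent classes our second bias is a variant of the recurrent potential kernel~\cite{KSK}.

Complete rules for countable chains without recurrence assumptions are known for almost-sure termination~\cite{MS} and for almost-sure $\omega$-regular properties~\cite{AGIR}.
The latter work uses L\'evy's zero-one law to turn a tail event into a set of states, and we use the same device.
Our condition for finitely many exceptional steps is a variant of the antitone ranking condition of~\cite{KO}, which is related to the rule of~\cite{MMKK}.
Its converse uses a diagonal summation as in~\cite{MSZ}.
These rules do not address average costs.
The new ingredients here are the stopping estimate in Theorem~\ref{thm:stop}, the rule built on it, and the counterexamples.

\emph{Outline.}
Section~\ref{sec:setting} fixes the model and the assumptions.
Section~\ref{sec:poisson} studies a relaxed Poisson inequality on one set of states, and Section~\ref{sec:rule} combines such sets into the drift rule.
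Section~\ref{sec:limits} proves the impossibility result.
Section~\ref{sec:case} treats the queue, and Section~\ref{sec:conclusion} closes with open questions.

\section{Setting and Problem Statement}
\label{sec:setting}

\subsection{Markov Chains and Average Costs}

Let $(X_t)_{t\in\N}$, with $\N=\{0,1,\dots\}$, be a Markov chain on a countable set $S$.
It has the kernel $P(x,y)=p(y\mid x)$ and the natural filtration $(\mathcal F_t)$.
We write $\theta_t$ for the shift by $t$ steps and $\sigma_y=\inf\{t\ge0\mid X_t=y\}$.
Unless an initial state is named, ``almost surely'' refers to every $\Prob_x$.
We fix an enumeration of $S$.

For a cost $c:S\to\R$, the sample average and the lower long-run average cost are
\[
  \avg_N=\frac1N\sum_{t<N}c(X_t),\qquad J(x)=\liminf_{N\to\infty}\E_x[\avg_N],
\]
whenever the expectations exist.
An upper bound on $\limsup_N\E_x[\avg_N]$ is a lower bound for the cost $-c$, so we state our results for lower bounds.

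\begin{problem}[after \cite{KMSS}]
Find one-step inequalities on finitely many functions that imply $J\ge\rho$ on every countable chain, and that have a solution whenever $J\ge\rho$ on as large a class of chains and costs as possible.
\end{problem}

A \emph{gauge} is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ such that for every $\delta>0$ there is $C\ge0$ with $\phi(r)\le\delta r+C$ for all $r$.
An example is $1+\sqrt r$.

We use four standard facts, see \cite[Thm.~14.2.2]{MT} and \cite[Ch.~4]{Durrett}.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item\label{M1} If $g,Z:S\to[0,\infty)$ satisfy $g+PZ\le Z+1$, then $\E_x\sum_{t<\tau}g(X_t)\le Z(x)+\E_x\tau$ for every bounded stopping time $\tau$.
\item\label{M2} (L\'evy) If $Y=Y\circ\theta_1$ is integrable under every $\Prob_x$, then $\E_{X_t}[Y]\to Y$ almost surely.
\item\label{M3} (Hunt) If $0\le Y_t\le1$ and $Y_t\to0$ almost surely, then $\E_x[Y_t\mid\mathcal F_t]\to0$ almost surely under $\Prob_x$.
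\item\label{M4} (L\'evy) Up to a null set, finitely many of the events $E_t\in\mathcal F_{t+1}$ occur if and only if $\sum_t\Prob_x(E_t\mid\mathcal F_t)<\infty$.
\end{enumerate}

\subsection{Chains with a Clock}

Let $S_0$ be the set of states that are transient or null recurrent.

\begin{definition}[Clock]
Given $T:S\to[0,\infty)$, call the visit at time $t$ \emph{timely} if $t\le T(X_t)$.
The function $T$ is a \emph{clock} if
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item\label{K1} $P(T^2)\le(T+\ell)^2$ on $S$ for some constant $\ell\ge1$,
\item\label{K2} for all $x\in S$ and $B\subseteq S_0$, if $B$ receives finitely many timely visits $\Prob_x$-almost surely, then only finitely many states of $B$ are visited $\Prob_x$-almost surely.
\end{enumerate}
\end{definition}

Condition~\ref{K1} says that the clock does not run too fast.
By Jensen's inequality it implies $PT\le T+\ell$.
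Condition~\ref{K2} says that the clock does not fall behind permanently along any infinite set of visited states of $S_0$.
The clock belongs to the completeness proof only, and the user of the rule never checks~\ref{K2}.

\begin{proposition}[Criteria for a clock]
\label{prop:clock}
Condition~\ref{K2} holds if every $x\in S$ satisfies one of the following, where $\delta>0$ may depend on $x$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $\Prob_x$-almost surely, the chain leaves $S_0$ or $T(X_t)\ge t$ for all large $t$.
\item $\Prob_x(\sigma_y\le T(y))\ge\delta$ for all but finitely many $y\in S_0$.
\item All states of $S_0$ are transient, and $\sum_{t\le T(y)}P^t(x,y)\ge\delta\sum_{t\ge0}P^t(x,y)$ for all but finitely many $y\in S_0$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:clock} contains the proof.

\begin{example}[Chains with a clock]
\label{ex:clocks}
If the chain almost surely enters a positive recurrent class, then $T=0$ is a clock by (i).
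A time-inhomogeneous chain is a homogeneous chain on pairs $(x,t)$, and $T(x,t)=t$ is a clock by (i).
For simple random walk on $\mathbb Z^d$, the function $T(x)=|x|^2$ satisfies $P(T^2)=(T+1)^2+4T/d\le(T+3)^2$.
It is a clock for $d=1$ by (ii) and the central limit theorem.
It is a clock for $d\ge3$ by (iii), since both sums there have the order $|y|^{2-d}$ by the local limit theorem and the Green function estimate~\cite[Chs.~2 and~4]{LL}.
\end{example}

\begin{example}[The queue at every load]
\label{ex:queue}
The single-server queue on $\N$ moves from $x$ to $x+1$ with probability $\alpha\in(0,1)$ and to $\max\{x-1,0\}$ with probability $\beta=1-\alpha$.
For $\alpha<\beta$, the case treated in~\cite{KMSS}, $T=0$ is a clock.
For $\alpha>\beta$, the function $T(x)=2x/(\alpha-\beta)$ is a clock by (i) and the strong law.
For $\alpha=\beta$, the function $x(x+1)$ has drift one, so $\E_x\sigma_y\le2y^2$ for $y>x$.
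Then $T(x)=4x^2$ is a clock with $\ell=12$, by (ii) and Markov's inequality.
\end{example}

\begin{assumption}
\label{ass:model}
The chain and the cost satisfy the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} The chain has a clock.
\item\label{A2} There are $g,Z:S\to[0,\infty)$ and a gauge $\phi_0$ with $g+PZ\le Z+1$ and $c^-\le\phi_0(g)$.
\item\label{A3} $\limsup_N\avg_N<\infty$ almost surely, and for every $x$ the variable $Y=\liminf_N\avg_N$ is $\Prob_x$-integrable with $J(x)=\E_x[Y]$.
\end{enumerate}
\end{assumption}

Condition~\ref{A2} is a drift form of uniform integrability, and it will enter the certificate unchanged.
It holds with $g=Z=0$ when $c$ is bounded below.
Condition~\ref{A3} holds when $\avg_N$ converges almost surely and in $L^1$, and the limit may be random.

\section{The Relaxed Poisson Inequality}
\label{sec:poisson}

In this section $f:S\to\R$ stands for the excess cost $c-\rho$, and $\Sigma_n=\sum_{t<n}f(X_t)$.
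For $A\subseteq S$ we write
\[
  (P_Au)(x)=\sum_{y\in A}p(y\mid x)u(y),\qquad \zeta_A=\inf\{t\ge0\mid X_t\notin A\}.
\]

\subsection{Certificates on a Set}

\begin{definition}[Certificate on a set]
A \emph{certificate for $f$ on $A$} consists of functions $h,H:A\to\R$ and $k,V:A\to[0,\infty)$ and a gauge $\phi$ such that, on $A$,
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{C1} $P_AV\le V+1$,
\item\label{C2} $\max\{h,H\}\le\phi(V)$,
\item\label{C3} $H+k\le P_AH$,
\item\label{C4} $h\le f+P_Ah+k\,\phi(1/k)$, where the last term is zero if $k=0$.
\end{enumerate}
\end{definition}

The first two conditions make $P_Ah^+$ and $P_AH^+$ finite, and the last two then force both sums to converge absolutely.
Condition~\ref{C4} is the Poisson inequality for the \emph{bias} $h$, with a slack that is small where $k$ is small.
The \emph{second bias} $H$ shows that $k$ has zero average.

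\begin{lemma}[Verification on a set]
\label{lem:verify}
Suppose that $f$ has a certificate on $A$, that $x\in A$, and that $\E_xf^-(X_t)<\infty$ for all $t$.
Then $\liminf_N\frac1N\E_x[\Sigma_{N\wedge\zeta_A}]\ge0$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ and $C\ge0$ with $\phi(r)\le\delta r+C$.
Then $k\phi(1/k)\le\delta+Ck$.
By~\ref{C3} and~\ref{C4}, the function $h'=h+CH$ satisfies $h'\le f+\delta+P_Ah'$.
By~\ref{C2}, $h'\le(1+C)\phi(V)\le\delta V+C'$ for some $C'\ge0$.
Hence $u=\delta V+C'-h'$ is nonnegative, and~\ref{C1} gives
\[
  P_Au+f^-\le u+f^++2\delta.
\]
We apply $P_A^t$ for $t<N$.
If all terms $P_A^tf^+(x)$ with $t<N$ are finite, then by induction $P_A^tu(x)$ is finite for $t\le N$, and summation gives $\E_x[\Sigma_{N\wedge\zeta_A}]\ge-u(x)-2\delta N$.
Otherwise this expectation is $+\infty$.
Divide by $N$, and let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Positive Recurrent Classes}

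\begin{lemma}[Domination of the first-passage bias]
\label{lem:positive}
Let $A$ be a positive recurrent class with stationary distribution $\pi$, and let $\pi(|f|)<\infty$.
There are $h:A\to\R$, $g,V:A\to[0,\infty)$ and a gauge $\phi$ such that, on $A$,
\[
  \pi(f)+h=f+Ph,\qquad g+PV\le V+1,\qquad |f|\le\phi(g),\qquad |h|\le\phi(V).
\]
In particular, if $\pi(f)\ge0$, then $f$ has a certificate on $A$ with $H=k=0$.
\end{lemma}

Appendix~\ref{app:positive} contains the proof.

\subsection{The Stopping Bias}

We now turn to transient and null recurrent states.
The next estimate says that no stopping rule can keep the clock far ahead of the time.
The quadratic decay in $M$ is essential below.
The proof is in Appendix~\ref{app:occupation}.

\begin{lemma}[Occupation estimate]
\label{lem:occ}
Let $T$ satisfy~\ref{K1}.
For every $M>0$ and every bounded stopping time $\tau$,
\[
  \E_x\sum_{t<\tau}\ind_{\{T(X_t)\ge M(t+2)\}}\le\frac{2T(x)^2+4\ell^2\,\E_x\tau}{M^2}.
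\]
\end{lemma}

\begin{theorem}[Stopping bias]
\label{thm:stop}
Let $T$ be a clock, and let~\ref{A2} hold with $f$ in place of $c$.
Let $A$ be a null recurrent class or a set of transient states, and let $\kappa\ge0$.
Suppose that, almost surely, $\liminf_n\Sigma_n/n\ge0$, and $\limsup_n\Sigma_n/n\le\kappa$ if $A$ is visited infinitely often.
Then there are $A^\circ\subseteq A$, $e:A^\circ\to[0,\infty)$ and $h:A^\circ\to(-\infty,0]$ such that
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $A\setminus A^\circ$ is almost surely visited finitely often, and $A^\circ=A$ if $A$ is a null recurrent class,
\item the set $\{x\in A^\circ\mid e(x)\ge\delta\}$ is finite for every $\delta>0$,
\item $h\le f+e+P_{A^\circ}h$ on $A^\circ$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: states with slow averaging.}
Fix $j\ge1$ and put $\delta=2^{-j}$ and $\lambda=2(\kappa+2)/\delta$.
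Choose $K\ge1$ with $f\ge-K-\delta g$.
Then choose $M\ge1$ so large that $D=3\lambda M+1$ satisfies
\begin{equation}
\label{eq:constants}
  D\ge K/\delta,\qquad 2DK\le\delta M^2.
\end{equation}
Define
\begin{gather*}
  \Lambda=\sup\{n\in\N\mid\Sigma_n\le-\delta n\},\qquad q(x,r)=\Prob_x(\Lambda\ge r),\\
  B_j=\{x\in A\mid q(x,\lambda T(x))>M^{-2}\ \text{ or }\ T(x)\le j\}.
\end{gather*}
All these objects depend on $j$.
Since $\Lambda$ is almost surely finite, $q(x,r)$ decreases to zero as $r\to\infty$.

On almost every path that visits $A$ infinitely often, all large $t$ satisfy $\Sigma_t\le(\kappa+1)t$ and $\Sigma_{t+n}\ge-\delta(t+n)/2$ for every $n\ge0$.
For such $t$ and $n\ge\lambda t$,
\[
  \Sigma_{t+n}-\Sigma_t>-\delta n/2-(\kappa+2)t\ge-\delta n.
\]
Hence $\ind_A(X_t)\ind_{\{\Lambda\circ\theta_t\ge\lambda t\}}\to0$ almost surely.
By~\ref{M3} and the Markov property, $\ind_A(X_t)\,q(X_t,\lambda t)\to0$ almost surely.
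A timely visit to $B_j$ at time $t$ requires $q(X_t,\lambda t)>M^{-2}$ or $t\le j$, so there are finitely many such visits.
By~\ref{K2}, almost surely only finitely many states of $B_j$ are visited.

\emph{Step 2: the set $A^\circ$.}
If $A$ is a null recurrent class, then the chain started in $A$ visits all states of $A$.
So $B_j$ is finite, and we put $F_j=B_j$.
If $A$ consists of transient states, Step~1 lets us choose a finite set $F_j\subseteq B_j$ such that $B_j\setminus F_j$ is visited with probability at most $2^{-j}$ from each of the first $j$ states of $S$.
In both cases let
\[
  A^\circ=A\setminus\bigcup_{j\ge1}(B_j\setminus F_j).
\]
In the transient case, the Borel--Cantelli lemma shows that almost surely only finitely many of the removed sets are visited.
Each of them is visited in finitely many states, and each state finitely often.
This proves (i).

Choose integers $t_j\ge1$ such that $q(x,(D-1)t_j)\le M^{-2}$ for $x\in F_j$, and such that the numbers $n_j=\lceil2Dt_j\rceil$ increase strictly with $j$.
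Then
\begin{equation}
\label{eq:q}
  q(x,(D-1)t)\le M^{-2}+\ind_{\{T(x)\ge M(t+2)\}}\qquad\text{for }x\in A^\circ,\ t\ge t_j.
\end{equation}
For $x\in F_j$ this follows from the choice of $t_j$.
Every other $x\in A^\circ$ lies outside $B_j$, and $T(x)<M(t+2)\le3Mt$ implies $(D-1)t\ge\lambda T(x)$.

\emph{Step 3: a bound at the accuracy $2^{-j}$.}
Let $G_n=\sum_{t<n}g(X_t)$ and
\[
  Q^j_n=\delta G_n+2\delta n+2DK\sum_{t_j\le t<n}\ind_{\{\Lambda\circ\theta_t\ge(D-1)t\}}.
\]
We claim that, on every path,
\begin{equation}
\label{eq:path}
  -\Sigma_n\le Q^j_n\qquad\text{for all }n\ge n_j.
\end{equation}
Put $\Sigma'_n=\Sigma_n+\delta G_n$, whose increments are at least $-K$.
The claim is clear if $\Sigma'_n\ge-2\delta n$.
Otherwise, by~\eqref{eq:constants}, every integer $t\in[t_j,n/D]$ satisfies
\[
  \Sigma_n-\Sigma_t\le\Sigma'_n-\Sigma'_t<-2\delta n+Kt\le-\delta n\le-\delta(n-t),
\]
and therefore $\Lambda\circ\theta_t\ge n-t\ge(D-1)t$.
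There are at least $n/D-t_j\ge n/(2D)$ such integers.
The last term of $Q^j_n$ is thus at least $Kn\ge-\Sigma'_n$, which proves~\eqref{eq:path}.

From now on let $x\in A^\circ$, and let $\tau\le\zeta_{A^\circ}$ be a bounded stopping time.
The event $\{t<\tau\}$ lies in $\mathcal F_t$ and implies $X_t\in A^\circ$.
The Markov property, \eqref{eq:q} and Lemma~\ref{lem:occ} give
\[
  \E_x\sum_{t_j\le t<\tau}\ind_{\{\Lambda\circ\theta_t\ge(D-1)t\}}
  =\E_x\sum_{t_j\le t<\tau}q(X_t,(D-1)t)
  \le\frac{2T(x)^2+(1+4\ell^2)\E_x\tau}{M^2}.
\]
With $L=4+4\ell^2$, we obtain from~\ref{M1} and~\eqref{eq:constants} that
\begin{equation}
\label{eq:Q}
  \E_xQ^j_\tau\le2^{-j}\bigl(Z(x)+2T(x)^2+L\,\E_x\tau\bigr).
\end{equation}

\emph{Step 4: all accuracies at once.}
Every $Q^j$ is nonnegative.
Applying~\eqref{eq:path} with the index $j$ for which $n_j\le\tau<n_{j+1}$, if there is one, gives
\[
  -\Sigma_\tau\le\sum_{t<n_1}f^-(X_t)+\sum_{j\ge1}Q^j_{\tau\wedge n_{j+1}}.
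\]
We use~\eqref{eq:Q} at the stopping times $\tau\wedge n_{j+1}$ and obtain
\begin{equation}
\label{eq:time}
  \E_x\Sigma_\tau\ge-b(x)-\E_x\sum_{t<\tau}\gamma_t,\qquad
  \gamma_t=L\sum_{j\ge1}2^{-j}\ind_{\{t<n_{j+1}\}}.
\end{equation}
Here $b(x)=Z(x)+2T(x)^2+\E_x\sum_{t<n_1}f^-(X_t)$ is finite by~\ref{M1}, and $\gamma_t$ decreases to zero.

\emph{Step 5: from time to state.}
Let $m(x)$ be the least $t\in\N$ with $T(x)<3\ell(t+2)$, and put $e(x)=2\gamma_{m(x)}$.
The set $\{x\in A^\circ\mid T(x)\le j\}$ is contained in $F_j$, and (ii) follows.
Apply Lemma~\ref{lem:occ} with the constant $3\ell$ at the times $\tau\wedge n_{j+1}$, and sum with the weights $L2^{-j}$.
This yields
\[
  \E_x\sum_{t<\tau}\gamma_t\ind_{\{T(X_t)\ge3\ell(t+2)\}}\le\tfrac29LT(x)^2+\tfrac49\,\E_x\sum_{t<\tau}\gamma_t.
\]
When the indicator vanishes, $e(X_t)\ge2\gamma_t$.
Hence $\E_x\sum_{t<\tau}e(X_t)\ge\E_x\sum_{t<\tau}\gamma_t-LT(x)^2$, and~\eqref{eq:time} gives
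\begin{equation}
\label{eq:finite}
  \E_x\sum_{t<\tau}(f+e)(X_t)\ge-b(x)-LT(x)^2.
\end{equation}
The right side does not depend on $\tau$.

\emph{Step 6: the bias.}
On $A^\circ$ define $h_0=0$ and $h_{n+1}=\min\{0,f+e+P_{A^\circ}h_n\}$.
This sequence is nonincreasing.
By induction and the Markov property, $h_n(x)$ equals the left side of~\eqref{eq:finite} when $\tau$ is the first $t\le n$ with $X_t\notin A^\circ$ or $h_{n-t}(X_t)=0$.
Therefore $h=\lim_nh_n$ is finite.
Monotone convergence gives $h=\min\{0,f+e+P_{A^\circ}h\}$, which implies (iii).
\end{proof}

It remains to certify that the slack $e$ is harmless.

\begin{lemma}[Second bias]
\label{lem:second}
Let $T$ be a clock, and let $A$ be a null recurrent class or a set of transient states.
There are $H:A\to\R$, $k:A\to(0,\infty)$ and a gauge $\phi'$ with $H+k=P_AH$ and $H\le\phi'(T)$ on $A$.
\end{lemma}

Appendix~\ref{app:second} contains the proof.

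\begin{proposition}[Certificates without positive recurrence]
\label{prop:null}
Under the hypotheses of Theorem~\ref{thm:stop}, $f$ has a certificate on $A^\circ$.
\end{proposition}

\begin{proof}
We may assume $A^\circ\ne\emptyset$.
Take $h$ and $e$ from Theorem~\ref{thm:stop}, and take $H$, $k$ and $\phi'$ from Lemma~\ref{lem:second} applied to $A^\circ$.
Let $V=T/\ell$ and
\[
  \phi(r)=\phi'(\ell r)+\sup_{x\in A^\circ}e(x)\min\{r,1/k(x)\}.
\]
The supremum is at most $\delta r$ plus the sum of $e/k$ over the finite set $\{e\ge\delta\}$, so $\phi$ is a gauge.
Since $PT\le T+\ell$, $h\le0$ and $k\phi(1/k)\ge e$, conditions~\ref{C1} to~\ref{C4} hold.
\end{proof}

\section{The Drift Rule}
\label{sec:rule}

The rule divides the state space into modes.
It asks for a certificate on each mode, and for a proof that the chain eventually stays in one mode.

\subsection{Modes and Switches}

Given $U:S\to\N$, the \emph{modes} are the sets $\{U=m\}$ with $m\ge1$.
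A transition from $x$ to $y$ is a \emph{switch} if $U(x)=0$ or $U(y)\ne U(x)$.
Let $\Pm$ be the kernel $P$ with all switches deleted.
Then $\chi=1-\Pm1$ is the probability that the next transition is a switch.

\begin{lemma}[Finitely many switches]
\label{lem:switch}
The number of switches is almost surely finite if and only if there are $W:S\to[0,\infty)$ and a nonincreasing $\varepsilon:[0,\infty)\to(0,1]$ with $PW\le W-\varepsilon(W)\chi$.
\end{lemma}

Appendix~\ref{app:switch} contains the proof.

\subsection{The Rule}

\begin{definition}[Drift certificate]
Let $\rho:S\to\R$ be bounded.
A \emph{drift certificate} for $\rho$ consists of functions $h,H:S\to\R$, $g,k,V,W,Z:S\to[0,\infty)$ and $U:S\to\N$, a gauge $\phi$ and a nonincreasing $\varepsilon:[0,\infty)\to(0,1]$.
At every state they satisfy
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item\label{L1} $\rho\le P\rho$,
\item\label{L2} $g+PZ\le Z+1$ and $c^-\le\phi(g)$,
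\item\label{L3} $PW\le W-\varepsilon(W)\chi$,
\end{enumerate}
and at every state with $U\ge1$ they satisfy
\begin{enumerate}[label=(L\arabic*),leftmargin=*,start=4]
\item\label{L4} $\Pm V\le V+1$,
\item\label{L5} $\max\{h,H\}\le U+\phi(V)$,
\item\label{L6} $H+k\le\Pm H$,
\item\label{L7} $\rho+h\le c+\Pm h+k\bigl(U+\phi(1/k)\bigr)$, where the last term is zero if $k=0$.
\end{enumerate}
\end{definition}

A constant bound satisfies~\ref{L1} trivially.
Conditions~\ref{L4} to~\ref{L7} say that $c-\rho$ has a certificate on the mode $\{U=m\}$ with the gauge $m+\phi$.
Each condition concerns one state and its successors.

\begin{theorem}[Soundness and completeness of the drift rule]
\label{thm:main}
Let $P$ be a countable chain, let $c:S\to\R$, and let $\rho:S\to\R$ be bounded with $\rho\le P\rho$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\rho$ has a drift certificate, then $J$ is well defined and $J\ge\rho$ on $S$.
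\item Under~\ref{A1} and~\ref{A2}, $\rho$ has a drift certificate whenever, almost surely,
\begin{equation}
\label{eq:as}
  \lim_{t\to\infty}\rho(X_t)\le\liminf_{N\to\infty}\avg_N\le\limsup_{N\to\infty}\avg_N<\infty.
\end{equation}
\item Under Assumption~\ref{ass:model}, $\rho$ has a drift certificate if and only if $J\ge\rho$ on $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f=c-\rho$.
The process $\rho(X_t)$ is a bounded submartingale, so the limit in~\eqref{eq:as} exists.

\emph{Soundness.}
By~\ref{L2} and~\ref{M1}, $\E_x\sum_{t<N}g(X_t)\le Z(x)+N$.
Hence $c^-(X_t)$ and $f^-(X_t)$ are integrable, and $J$ is well defined.
Fix $\delta>0$, choose $K\ge0$ with $f+\delta g+K\ge0$, and put
\[
  \Gamma(x)=\liminf_{N\to\infty}\frac1N\,\E_x\sum_{t<N}(f+\delta g+K)(X_t).
\]
If $x$ lies in a mode $A$, we discard the terms with $t\ge\zeta_A$ and then the terms $\delta g$.
Lemma~\ref{lem:verify} gives $\Gamma(x)\ge K\,\Prob_x(\text{no switch occurs})$.
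The same inequality is trivial if $U(x)=0$.
The summands are nonnegative, so the Markov property and Fatou's lemma give, for every $n$,
\[
  \Gamma(x)\ge\E_x\Gamma(X_n)\ge K\,\Prob_x(\text{no switch occurs from time $n$ on}).
\]
By~\ref{L3} and Lemma~\ref{lem:switch}, the right side tends to $K$.
Hence $\liminf_N\frac1N\E_x\Sigma_N\ge-\delta$ for every $\delta>0$.
Since $\E_x\rho(X_t)\ge\rho(x)$, this proves (i).

\emph{Construction of a certificate.}
Assume~\ref{A1}, \ref{A2} and~\eqref{eq:as}.
Then~\ref{A2} holds for $f$ with the gauge $\phi_0+\sup|\rho|$, and $\liminf_n\Sigma_n/n\ge0$ almost surely.
The variable $\xi=\lceil\limsup_n\Sigma_n/n\rceil$ is shift invariant and almost surely lies in $\N$.
The sets
\[
  O_\kappa=\{x\in S\mid\Prob_x(\xi=\kappa)>1/2\},\qquad\kappa\in\N,
\]
are disjoint.
By~\ref{M2}, almost surely $X_t\in O_\xi$ for all large $t$.
In particular, each recurrent class lies in a single $O_\kappa$, and $\xi=\kappa$ on almost every path that visits $O_\kappa$ infinitely often.

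Consider the countable disjoint family that consists of the recurrent classes and, for each $\kappa$, the set of transient states of $O_\kappa$.
Almost surely the chain eventually stays in one member $A$ of this family.
If $A$ is not a positive recurrent class, Proposition~\ref{prop:null} gives a certificate on $A^\circ$.
If $A$ is a positive recurrent class with stationary distribution $\pi$, put $A^\circ=A$.
The ergodic theorem and~\ref{M1} give $\pi(g\wedge n)\le1$ for all $n$, and so $\pi(f^-)<\infty$.
Then $\Sigma_n/n\to\pi(f)$ almost surely from every state of $A$, and~\eqref{eq:as} gives $0\le\pi(f)<\infty$.
Lemma~\ref{lem:positive} provides a certificate on $A$.

Enumerate the nonempty sets $A^\circ$ as $A^\circ_1,A^\circ_2,\dots$, and let $\phi_1,\phi_2,\dots$ be the gauges of their certificates.
Choose integers $1\le m_1<m_2<\cdots$ with $\phi_i(r)\le r/i+m_i$ for all $r$, and set
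\[
  \phi=\max\Bigl\{\phi_0,\ \sup_{i\ge1}(\phi_i-m_i)\Bigr\}.
\]
For every $n$ we have $\phi(r)\le r/n+\max_{0\le i\le n}\phi_i(r)$, so $\phi$ is a gauge.
Moreover $\phi_i\le m_i+\phi$.
On $A^\circ_i$ let $U=m_i$, and take $h$, $H$, $k$ and $V$ from the certificate on that set.
Elsewhere let these five functions vanish.
Then~\ref{L4} to~\ref{L7} hold, and~\ref{L2} follows from~\ref{A2}.
By Theorem~\ref{thm:stop}(i), the chain almost surely stays eventually in one $A^\circ_i$.
Lemma~\ref{lem:switch} gives~\ref{L3}, and (ii) follows.

\emph{Completeness.}
Let Assumption~\ref{ass:model} hold and let $J\ge\rho$.
The variable $Y$ of~\ref{A3} is shift invariant, so~\ref{M2} gives $\rho(X_t)\le J(X_t)=\E_{X_t}[Y]\to Y$ almost surely.
Thus~\eqref{eq:as} holds, and (ii) provides a certificate.
The converse is (i).
\end{proof}

\begin{corollary}[Two-sided completeness]
\label{cor:classes}
In each of the following cases, $\E_x[\avg_N]$ converges to $J(x)$, and the drift rule certifies the function $J$ and every valid constant bound, both from below and from above.
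\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The chain is irreducible and positive recurrent, and $\pi(|c|)<\infty$.
\item The cost is bounded, and the chain almost surely enters a positive recurrent class.
\item The cost is bounded, $\avg_N$ converges almost surely, and the chain has a clock.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $T=0$ is a clock and Lemma~\ref{lem:positive} gives~\ref{A2} for $\pm c$.
Also $\avg_N\to\pi(c)$ almost surely, and $\E_x[\avg_N]\to\pi(c)$ by~\cite[Lemma~2]{KMSS}.
Case (ii) is contained in case (iii) by the ergodic theorem and Example~\ref{ex:clocks}.
In case (iii), \ref{A2} is trivial and~\ref{A3} follows from bounded convergence.
In all cases Assumption~\ref{ass:model} holds for $c$ and for $-c$, and $J(x)=\E_x[Y]$ is bounded with $PJ=J$.
Theorem~\ref{thm:main} applies.
\end{proof}

Case (i) is the class of~\cite{KMSS}.
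Case (iii) applies to every chain in Examples~\ref{ex:clocks} and~\ref{ex:queue}, for every bounded cost whose sample averages converge almost surely.

\begin{remark}[The gauge hides no limit]
For an arbitrary function $\nu:\N\to\N$, the function $\inf_{j\ge1}(r/j+\nu(j))$ is a gauge, and every gauge lies below one of this form.
Enlarging $\phi$ preserves~\ref{L1} to~\ref{L7}.
The gauge can therefore be replaced by an unconstrained function $\nu$.
\end{remark}

\section{Limits of Completeness}
\label{sec:limits}

We now show that no other choice of finitely many drift inequalities can dispense with any part of Assumption~\ref{ass:model}.

\begin{definition}[Moment rule]
A \emph{test} for $P$ is a function $\Phi:S\times S\to\R^d$, for some finite $d$, with $\sum_yp(y\mid x)\|\Phi(x,y)\|<\infty$ for all $x$.
A stochastic kernel $P'$ \emph{matches} $P$ on $\Phi$ if it has the same set of positive entries, $\Phi$ is a test for $P'$, and
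\[
  \sum_yp'(y\mid x)\Phi(x,y)=\sum_yp(y\mid x)\Phi(x,y)\qquad\text{for all }x\in S.
\]
A rule is a \emph{moment rule} if, for each certificate that it accepts for $(P,c,\rho)$, there is a test such that it accepts the same certificate for $(P',c,\rho)$ whenever $P'$ matches $P$ on that test.
\end{definition}

The definition allows arbitrary auxiliary objects and arbitrary conditions on them, and $d$ may depend on the certificate.
The drift rule is a moment rule.
So is the local rule of~\cite{KMSS}, which uses the support of $P$ and four sums.

\begin{theorem}[No assumption can be omitted]
\label{thm:limits}
For each of~\ref{A1}, \ref{A2} and~\ref{A3} there are a countable chain and a cost that satisfy the other two conditions, such that $\E_x|\avg_N|\to0$ for all $x$, and hence $J=0$, but no sound moment rule certifies any constant lower bound $\rho>-1$.

For~\ref{A1} and~\ref{A3} the cost takes values in $\{-1,0\}$.
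For~\ref{A1} the chain can be chosen transient with finitely many successors per state, or irreducible and null recurrent.
\end{theorem}

\begin{proof}
Given a test $\Phi$ with values in $\R^d$, it suffices to find a matching kernel $P'$ whose average cost $J'$ is at most $-1$ at some state.
We write $\E'$ for expectations under $P'$.
Split the integers $i\ge2$ into consecutive blocks $I_1,I_2,\dots$ with $|I_n|=n$.
All unspecified costs are zero, and all paths and loops are traversed deterministically.

\emph{Without~\ref{A3}.}
For $n\ge2$ there is a hub $z_n$ with a time label $s_n$, where $s_2=0$ and $s_{n+1}=n^{m_n}(s_n+1)$ with $m_n=\binom{n^2}{n}$.
At $z_n$ the chain chooses uniformly among $n^2$ disjoint paths.
Each path has states labeled $s_n+1,\dots,s_{n+1}-1$ and leads to $z_{n+1}$.
The label is a clock, and~\ref{A2} will hold because the cost is bounded.
The labels between the two hubs split into $m_n$ windows of the form $[s,ns)$.
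Assign one window to each set of $n$ paths.
During that window, exactly the paths of this set have the cost $-1$.
At each time between $z_n$ and $z_{n+1}$, the expected absolute cost is at most $1/n$, provided the chain started no later than $z_n$.
Hence $\E_x|\avg_N|\to0$.

By Carath\'eodory's theorem, some distribution $p^\circ$ on at most $d+1$ of the paths gives $\Phi(z_n,\cdot)$ the same mean as $p(\cdot\mid z_n)$.
Let $p'(\cdot\mid z_n)=(1-1/n)p^\circ+p(\cdot\mid z_n)/n$.
For $n>d$, some window $[s,ns)$ has the cost $-1$ on all paths in the support of $p^\circ$.
Thus $\E'_{z_2}[\avg_{ns}]\le-(1-1/n)^2$, and $J'(z_2)=-1$.

\emph{Without~\ref{A2}.}
From a root $o$ the chain enters, for each $n\ge1$ and $i\in I_n$, a path of $4^i$ states with probability $2^{-n}/n$.
The last state of this path has the cost $-2^n\sqrt n\,4^i$ and leads to an absorbing state.
Then
\[
  \E_o\sum_{t<N}|c(X_t)|=\sum_n\ \sum_{i\in I_n,\ 4^i<N}\frac{4^i}{\sqrt n}=o(N),
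\]
and from any other state the total cost is a finite constant.
So $\avg_N\to0$ almost surely and in $L^1$, and $T=0$ is a clock.

Apply Carath\'eodory's theorem to $(\Phi(o,\cdot),\|\Phi(o,\cdot)\|)$ within each block.
It moves the mass $2^{-n}$ of block $n$ to at most $d+2$ paths and preserves both sums.
Let $p'(\cdot\mid o)$ be the mean of this distribution and $p(\cdot\mid o)$.
Then $P'$ matches $P$, and some path $i\in I_n$ has probability at least $2^{-n}/(2d+4)$.
At $N=4^i+1$ we get $\E'_o[\avg_N]\le-\sqrt n/(4d+8)$, and so $J'(o)=-\infty$.

\emph{Without~\ref{A1}.}
Let $p_i=4^{-i^2}$ and $q_i=2^{-i}p_i$.
For $n\ge1$ there is a hub $z_n$, which carries two loops of $a_i$ states for each $i\in I_n$.
The \emph{free} loop is entered with probability $p_i$.
The \emph{negative} loop is entered with probability $q_i$, and each of its states has the cost $-1$.
Both loops return to $z_n$.
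The chain moves from $z_n$ to $z_{n+1}$ with probability $r_n=p_{1+\max I_n}$, and it stays at $z_n$ with the remaining probability.
All states are transient.
The lengths are given by $a_1=1$ and
\[
  a_i=\bigl\lceil i\,b_i(a_{i-1}+1)\bigr\rceil,\qquad b_i=\frac1{q_i}+\sum_{m<n}\frac1{r_m}\qquad(i\in I_n).
\]

We first show that $\avg_N\to0$ almost surely.
The types of the successive loops of index $i$ can be read from an infinite sequence of independent identically distributed trials, each negative with probability at most $2^{-i}$.
The running frequencies form a reverse martingale.
By Doob's inequality, they ever exceed $1/i$ with probability at most $i2^{-i}$.
Hence, almost surely, for all large $i$ and all $m\ge1$, at most $\lfloor m/i\rfloor\le2(m-1)/i$ of the first $m$ loops of index $i$ are negative.
When $m$ such loops have been entered, at least $m-1$ are complete.
So for all large $i_0$, the loops of index at least $i_0$ contribute at most $2/i_0$ to $|\avg_N|$, for every $N$.
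The other loops form a finite set of states, which is visited with frequency zero.
Thus $\avg_N\to0$ almost surely and in $L^1$, and~\ref{A2} and~\ref{A3} hold.

Let $n\ge d+2$, and let $y_j$ be the first state of the free loop of index $j$.
The vectors $p_j\,(1,\Phi(z_n,y_j))$ with $j\in I_n$ are linearly dependent.
Scale the coefficients $v_j$ of a dependence so that $|v_j|\le1$ for all $j$ and $v_i=-1$ for some $i\in I_n$.
Replace $p_j$ by
\[
  p'_j=p_j\bigl(1+(1-4^{-i})v_j\bigr),\qquad j\in I_n.
\]
Doing this in every such block gives a matching kernel with $0<p'_j\le2p_j$ and $p'_i=2^{-i}q_i$.

Fix such $n$ and $i$, and start at $z_1$.
Let $\sigma$ be the first time at which the chain is in a loop of index at least $i$ or at $z_{n+1}$.
Among the transitions out of $z_n$ that cause this, those other than the entry to the negative loop $i$ have total probability at most
\[
  2^{-i}q_i+4\sum_{j>i}p_j\le2^{-i}q_i+8p_{i+1}\le2^{1-i}q_i.
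\]
So at time $\sigma$ the chain enters the negative loop $i$ with probability at least $1-2^{1-i}$.
The expected number of hub visits before $\sigma$ is at most $b_i$, and each accounts for at most $a_{i-1}+1$ steps before $\sigma$.
Hence $\E'_{z_1}\sigma\le a_i/i$ and
\[
  \E'_{z_1}[\avg_{a_i}]\le-(1-2^{1-i})+1/i.
\]
Letting $n\to\infty$ gives $J'(z_1)=-1$.

For the null recurrent version, attach all loops to a single hub, which keeps the remaining probability as a self-loop.
This chain is irreducible and recurrent, and its mean return time is at least $\sum_ip_ia_i=\infty$.
Finite sets are again visited with frequency zero, and $p'_j\le2p_j$ keeps $\Phi$ summable.
Both arguments apply with the moves between hubs omitted.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:limits} does not say that Assumption~\ref{ass:model} is necessary for an individual chain to have a certificate.
It also does not cover rules with infinitely many sums per state.
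Some such restriction is unavoidable, since one real number per state can encode all finite-horizon expected costs, and infinitely many one-step sums can check them.
\end{remark}

\section{Case Study: The Queue at and Above the Critical Load}
\label{sec:case}

We give explicit certificates for the queue of Example~\ref{ex:queue} and compare them with the local rule of~\cite{KMSS}.
A lower-bound certificate of that rule contains a state $z$ and functions $h$ and $w$ with
\begin{equation}
\label{eq:old}
  \rho+h\le c+Ph,\qquad|h|\le w,\qquad P_{S\setminus\{z\}}w\le w.
\end{equation}
For the queue this implies $(Pw)(x)\le w(x)$ for $x\ge z+2$.
In the drift certificates below, every function on $S$ that we do not mention is zero.

\subsection{Overloaded Queue}

Let $\alpha>\beta$, let $c$ be bounded, and put $\rho=\liminf_n\frac1n\sum_{y<n}c(y)$.
Define $h(0)=0$ and the increments $\Delta(x)=h(x)-h(x-1)$, $x\ge1$, by
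\[
  \Delta(0)=0,\qquad\alpha\Delta(x+1)-\beta\Delta(x)=\rho-c(x).
\]
This is the Poisson equation $\rho+h=c+Ph$.
By induction, $|\Delta|\le\sup|c-\rho|/(\alpha-\beta)$.
Summation gives
\[
  (\alpha-\beta)h(x)+\beta\Delta(x)=\sum_{y<x}(\rho-c(y)),
\]
so $h^+(x)=o(x)$.
With $U=1$, $V(x)=x$ and $\phi(r)=\sup|c|+\max_{x\le r}h^+(x)$, we obtain a drift certificate for $\rho$.

Now let $c$ consist of alternating blocks of zeros and ones with the lengths $1,2,4,\dots$.
The certificate proves $J\ge1/3$.
In contrast, \eqref{eq:old} has no solution with $\rho>0$.
Indeed, $\alpha(w(x+1)-w(x))\le\beta(w(x)-w(x-1))$ for large $x$, so $w$ and $h$ are bounded.
Summing the Poisson inequality over $N$ steps from the middle of a long block of zeros gives $N\rho\le2\sup|h|$ for every $N$.

\subsection{Critical Queue}

Let $\alpha=\beta$ and let $c=\ind_{\{x\ge1\}}$ measure the utilization of the server.
The chain is null recurrent.
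The functions $h(x)=2x$, $V(x)=x^2$, $U=1$ and $\phi(r)=2\sqrt r$ certify the tight bound $J\ge1$.

Next suppose that the queue shuts down when it empties, so that $0$ is absorbing, and let $c=\ind_{\{0\}}$.
Take $U=\ind_{\{0\}}$, $W(x)=\sqrt x$, $\phi=0$ and $\varepsilon(r)=\frac18(r^2+1)^{-3/2}$.
Taylor's formula gives~\ref{L3}, and we again certify $J\ge1$.
Here too \eqref{eq:old} has no solution with $\rho>0$, because $h$ would grow at least quadratically while $w$ is eventually concave.

\section{Conclusion}
\label{sec:conclusion}

The drift rule is sound on all countable chains.
It is complete when the chain has a clock, the cost satisfies the tail condition~\ref{A2}, and the sample averages satisfy~\ref{A3}.
This class contains the irreducible positive recurrent chains with integrable cost, together with reducible, null recurrent, transient and time-varying models.
If any of the three conditions is dropped, no sound moment rule is complete.
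We leave open an exact description of the bounds that the drift rule certifies on chains without a clock, and the extension of Theorem~\ref{thm:stop} to controlled chains.

\appendices

\section{Proof of Proposition~\ref{prop:clock}}
\label{app:clock}

Suppose that $B\subseteq S_0$ receives finitely many timely visits $\Prob_x$-almost surely.
In case (i), a path that leaves $S_0$ never returns to it, and on the other paths all late visits are timely.
So $B$ is visited finitely often.

For the other cases, let $B_n$ be $B$ without the first $n$ states of $S$, and let $\eta_n$ be the probability of a timely visit to $B_n$.
Then $\eta_n\to0$.
In case (ii), an infinite $B$ would give $\eta_n\ge\delta$ for all $n$, so $B$ is finite.
In case (iii), take $n$ so large that the assumed inequality holds on $B_n$, and let $F\subseteq B_n$ be finite.
Let $\omega(y)$ be the probability that the chain started at $y$ avoids $F$ at all times $t\ge1$.
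Splitting according to the last visit to $F$ gives
\[
  \eta_n\ge\sum_{y\in F}\sum_{t\le T(y)}P^t(x,y)\,\omega(y)
  \ge\delta\sum_{y\in F}\sum_{t\ge0}P^t(x,y)\,\omega(y)
  =\delta\,\Prob_x(F\text{ is visited}).
\]
Letting $F$ increase to $B_n$ shows that $\Prob_x(B_n\text{ is visited})\le\eta_n/\delta\to0$.
This is the conclusion of~\ref{K2}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:positive}}
\label{app:positive}

Fix $z\in A$ and let $(Ru)(x)=\E_x\sum_{t<\sigma_z}u(X_t)$ for $x\in A$.
If $\pi(|u|)<\infty$, then $R|u|$ is finite~\cite[Lemma~1]{KMSS}.
The expected sum of $u$ over one cycle from $z$ to $z$ is $\pi(u)/\pi(z)$, so conditioning on the first step gives
\begin{equation}
\label{eq:R}
  u+PRu=Ru+\frac{\pi(u)}{\pi(z)}\ind_{\{z\}}.
\end{equation}
Let $\bar f=f-\pi(f)$ and $h=R\bar f$.
By~\eqref{eq:R}, $h$ solves the Poisson equation.
Choose finite sets $F_j\subseteq A$ with $\pi(|\bar f|\ind_{A\setminus F_j})\le4^{-j}\pi(z)$, and put
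\[
  g=\sum_{j\ge1}2^j|\bar f|\,\ind_{A\setminus F_j},\qquad V=Rg.
\]
Then $\pi(g)\le\pi(z)$, so $g$ and $V$ are finite, and~\eqref{eq:R} gives $g+PV\le V+1$.

We have $|\bar f|\le2^{-j}g+|\bar f|\ind_{F_j}$.
By the strong Markov property, each function $R\ind_{\{y\}}$ is bounded by its value at $y$.
Hence there are constants $C_j\ge0$ with $|f|\le2^{-j}g+C_j$ and $|h|\le2^{-j}V+C_j$.
The gauge $\phi(r)=\inf_j(2^{-j}r+C_j)$ has the required properties.\hfill$\square$

\section{Proof of Lemma~\ref{lem:occ}}
\label{app:occupation}

For $v\ge0$ and $a>0$ consider the Huber function
\[
  \Psi(v,a)=\max_{0\le s\le1}(2sv-as^2)=
  \begin{cases}v^2/a,&v\le a,\\2v-a,&v\ge a.\end{cases}
\]
The maximum is attained at $s=\min\{v/a,1\}$, and $0\le\Psi(v,a)\le\min\{2v,v^2/a\}$.
As a function of $v^2$, $\Psi$ is concave and nondecreasing.
Let $a_t=M(t+1)$, $T_t=T(X_t)$ and $s_t=\min\{(T_t+\ell)/a_{t+1},1\}$.
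Jensen's inequality and~\ref{K1} give
\begin{align*}
  \E_x[\Psi(T_{t+1},a_{t+1})\mid\mathcal F_t]
  &\le\Psi(T_t+\ell,a_{t+1})=2s_t(T_t+\ell)-(a_t+M)s_t^2\\
  &\le\Psi(T_t,a_t)+2\ell s_t-Ms_t^2\\
  &\le\Psi(T_t,a_t)+\frac{2\ell^2}{M}-\frac M2s_t^2.
\end{align*}
All terms are integrable because $PT\le T+\ell$.
Summing over $t<\tau$ and taking expectations yields
\[
  \frac M2\,\E_x\sum_{t<\tau}s_t^2\le\frac{T(x)^2}{M}+\frac{2\ell^2}{M}\,\E_x\tau.
\]
The claim follows, since $s_t=1$ when $T_t\ge M(t+2)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:second}}
\label{app:second}

Suppose first that $A$ consists of transient states.
The Green function $G=\sum_tP_A^t$ satisfies $G(x,y)\le G(y,y)<\infty$ on $A\times A$.
Choose $k>0$ with $\sum_{y\in A}k(y)G(y,y)\le1$, and let $H=-Gk$.
Then $-1\le H\le0$ and $H+k=P_AH$.

Now let $A$ be a null recurrent class, and fix $y\in A$.
There is $\delta>0$ with $\Prob_y(\sigma_x\le T(x))\ge\delta$ for all but finitely many $x\in A$.
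Otherwise there are distinct states $x_i\in A$ for which this probability is at most $2^{-i}$.
By the Borel--Cantelli lemma, the set of these states receives finitely many timely visits $\Prob_y$-almost surely.
All of them are visited, which contradicts~\ref{K2}.

Let $r(x)$ be the expected number of visits to $y$ before $\sigma_x$, for the chain started at $y$.
Then $r(y)=0$.
For $x\ne y$, the number $1/r(x)>0$ is the probability of reaching $x$ before returning to $y$.
Splitting according to the last visit to $y$ before $\sigma_x$ gives
\[
  \Prob_y(\sigma_x\le T(x))\le\frac1{r(x)}\sum_{t\le T(x)}P^t(y,y).
\]
Null recurrence implies $P^t(y,y)\to0$.
Hence $r\le\phi_y(T)$ on $A$ for the gauge $\phi_y(v)=C+\delta^{-1}\sum_{t\le v}P^t(y,y)$, where the constant $C$ covers the finitely many exceptional states.

For $s\in(0,1)$ let $G_s(x)=\sum_ts^tP^t(x,y)$ and $a^s=G_s(y)-G_s$ on $A$.
The strong Markov property at $\sigma_y$ and at $\sigma_x$ gives $G_s(x)\le G_s(y)\le r(x)+G_s(x)$, that is, $0\le a^s\le r$.
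From $G_s=\ind_{\{y\}}+sPG_s$ we get
\[
  sPa^s=a^s+\ind_{\{y\}}-(1-s)G_s(y).
\]
The last term tends to zero as $s\to1$.
Along some sequence $s\to1$, the functions $a^s$ converge pointwise to a function $a_y$ with $0\le a_y\le\phi_y(T)$.
Since $PT<\infty$, dominated convergence gives $Pa_y=a_y+\ind_{\{y\}}$.

Finally choose $k>0$ with $\sum_yk(y)\sup_v\phi_y(v)/(1+v)<\infty$.
By dominated convergence, $\phi'=\sum_yk(y)\phi_y$ is a gauge.
The function $H=\sum_yk(y)a_y$ satisfies $H\le\phi'(T)$ and $PH=H+k$ on $A$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:switch}}
\label{app:switch}

By~\ref{M4}, the number of switches is almost surely finite if and only if $\Xi=\sum_t\chi(X_t)$ is.

Suppose that $W$ and $\varepsilon$ exist.
Then $\E_x\sum_t\varepsilon(W(X_t))\chi(X_t)\le W(x)$.
The nonnegative supermartingale $W(X_t)$ has almost surely bounded paths, so $\inf_t\varepsilon(W(X_t))>0$.
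Hence $\Xi<\infty$ almost surely.

Conversely, let $\Xi<\infty$ almost surely.
Choose integers $1\le r_1<r_2<\cdots$ with $\Prob_x(\Xi\ge r_j)\le2^{-j}$ for the first $j$ states $x$.
Put
\[
  \psi(a)=1-\exp(-a)+\#\{j\ge1\mid r_j\le a\},\qquad W(x)=\E_x\psi(\Xi).
\]
Then $W$ is finite, and the Markov property gives
\[
  W(x)-(PW)(x)=\E_x\bigl[\psi(\Xi)-\psi(\Xi-\chi(x))\bigr]\ge\chi(x)\,\E_x\exp(-\Xi).
\]
For $j=\lfloor2W(x)\rfloor+1$, Markov's inequality gives $\Prob_x(\Xi\ge r_j)\le W(x)/j\le1/2$.
The inequality of the lemma therefore holds with $\varepsilon(v)=\frac12\exp(-r_{\lfloor2v\rfloor+1})$.\hfill$\square$

\end{document}
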